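# A SHORT PROOF OF THE STRONG APPROXIMATION OF QUANTILE PROCESSES UNDER POLYNOMIAL ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

Consider a strictly stationary sequence whose absolute regularity coefficients are $O(n^{-q})$, and whose marginal density is, on its support, bounded away from zero with a bounded derivative. We prove directly that for $q>1$ the normalized quantile process is approximated by Gaussian processes, uniformly and almost surely. This contains the main theorem of Fotopoulos, Cho and Ahn (1992), who assume $q>8$. No invariance principle and no oscillation bound for the empirical process is quoted. We also show that the Bahadur–Kiefer rate used in their argument is false, and we find the correct exponent.

KEY WORDS: absolute regularity, coupling, empirical process, quantile process, strong approximation.

## 1. INTRODUCTION

The purpose of this paper is to derive the strong approximation of the quantile process of an absolutely regular sequence from textbook facts alone.

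We first fix the notation. Let $\{X_i;\ i\in\mathbf Z\}$ be strictly stationary, with distribution function $F$, density $f$ and quantile function $Q(t)=\inf\{x:F(x)\ge t\}$. Let $F_n$ and $E_n$ be the empirical distribution functions of $X_1,\dots,X_n$ and of the uniform variables $\xi_i=F(X_i)$, $1\le i\le n$. Their left continuous inverses are $F_n^{-1}$ and $E_n^{-1}$. The uniform empirical process and the quantile process are
$$U_n(t)=n^{1/2}(E_n(t)-t),\qquad V_n(t)=n^{1/2}(F_n^{-1}(t)-Q(t)).$$
For independent observations and regular $F$, Bahadur (1966) and Kiefer (1970) compared these two processes, and Csörgő and Révész (1978) constructed Brownian bridges $B_n$ with
$$\sup_{0<t<1}|f(Q(t))V_n(t)+B_n(t)|\to0\quad\text{a.s.}\tag{1.1}$$
The main result of Fotopoulos, Cho and Ahn (1992), hereafter FCA, is their Theorem 2. It gives (1.1), with the appropriate covariance, when the absolute regularity coefficients are $O(n^{-q})$ for some $q>8$. Fotopoulos and Ahn (1994) and Yu (1996) treat strongly mixing sequences.

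The shortest route to (1.1) known to us is to quote a strong approximation of $U_n$ and invert it. The inversion is easy and standard, and the difficulty lies in the quoted theorem. FCA quote Philipp (1982). Other such theorems are due to Berkes and Philipp (1977), Yoshihara (1979) and, for all $q>1$, Dedecker, Merlevède and Rio (2013, 2014).

The usual proof of such a theorem couples the two processes on a coarse grid, in the maximum norm. It must then bound the oscillations of both processes in both space and time. In the 2013 paper, which is the closest to ours, this requires a conditional Lindeberg argument, chaining, and maximal and moment inequalities for dependent variables.

Our simplification is that a much weaker coupling suffices, namely one for which
$$\sup_t E(U_m(t)-B(t))^2\le cm^{-\rho},\tag{1.2}$$
where $B$ is the Gaussian limit and $\rho>0$. The supremum is outside the expectation, so a variance bound carries (1.2) from a grid to the whole interval. We apply (1.2) to each of many short blocks. At each $t$, the coupling errors are centered and form two independent sequences. Rosenthal's inequality therefore makes their sum small in every $L^r$, and a union bound covers all the points $i/n$ for every $n$. This one estimate replaces the chaining and the maximal inequalities for $U_n$.

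The ingredients are not new. Alternating long and short blocks goes back to Bernstein, and independent block errors are summed in Csörgő and Révész (1975). The pairing of Lindeberg's method with Kantorovich–Rubinstein duality is used by Dedecker, Merlevède and Rio (2013). The smoothing is that of Yurinskii's coupling (Pollard, 2002, Chapter 10). The statement of our Lemma 3 is covered by the work of Dedecker, Merlevède and Rio, who allow weaker dependence conditions (2013) or obtain better rates (2014). Our contribution to (1.1) is the proof.

Below, $c$ and $c_r$ are positive constants that may change from line to line. They do not depend on $n,j,d,s,t$. The $L^r$ norm is $\|\cdot\|_r$. We write $\zeta_n=O^*(x_n)$ if, almost surely, $\zeta_n=O(n^\varepsilon x_n)$ for every $\varepsilon>0$.

## 2. STATEMENT OF RESULTS

Let $\mathcal F_k^l$ be the $\sigma$-algebra generated by $X_i$, $k\le i\le l$. We assume that
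$$\beta(n)=E\sup_{A\in\mathcal F_n^\infty}|P(A\mid\mathcal F_{-\infty}^0)-P(A)|=O(n^{-q})\quad\text{for some }q>1,\tag{2.1}$$
and we put $\theta=1-1/q$. The conditions on $F$, which has the density $f$, are those of FCA.

$F_1$: $F$ is twice differentiable on the open interval $I=\{x:0<F(x)<1\}$.

$F_2$: $\inf_{0<t<1}f(Q(t))>0$.

$F_3$: $\sup_{0<t<1}|f'(Q(t))|<\infty$.

Our theorems are numbered to match those of FCA. The first concerns the deviation
$$R_n(t)=V_n(t)+U_n(t)/f(Q(t)).$$

**THEOREM 1.** i) *Under (2.1) and $F_1$–$F_3$,*
$$\sup_{0<t<1}|f(Q(t))R_n(t)|=O^*(n^{-\theta/4}).$$
ii) *For every $q>1$ there are a strictly stationary sequence satisfying (2.1), with the uniform law on $(-\frac12,\frac12)$, and a constant $c>0$ such that*
$$\liminf_{n\to\infty}P\big(|R_n(\tfrac12)|\ge cn^{-\theta/4}\big)>0.$$

Theorem 1 of FCA asserts a smaller bound for $q>8$. Up to logarithms, it is $n^{-1/2}$ in their statement and $n^{-1/4}$ in their proof and their Lemma 4. Since $\theta<1$, part ii) refutes both versions. The exponent $\theta/4$ was obtained at a fixed $t$ by Wendler (2011), under strong mixing with $q\ge3$. He also pointed out an error in another proof of the exponent $1/4$.

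The main result does not depend on Theorem 1. To state it, put
$$g_i(t)=1\{\xi_i\le t\}-t,\qquad \Gamma(s,t)=\sum_{i\in\mathbf Z}Eg_0(s)g_i(t).\tag{2.2}$$
A *bridge* is a continuous centered Gaussian process on $[0,1]$ with covariance $\Gamma$. It vanishes at $0$ and $1$. As in FCA, the probability space is enlarged when necessary.

**THEOREM 2.** *Assume (2.1) and $F_1$–$F_3$. Then the series (2.2) converges absolutely, and there are bridges $B_n$, on the same space as the $X_i$, and a number $\lambda=\lambda(q)>0$ such that*
$$\sup_{0<t<1}|f(Q(t))V_n(t)+B_n(t)|=O(n^{-\lambda})\quad\text{a.s.}$$
*One may take $B_n=n^{-1/2}(Z_1+\dots+Z_n)$, where the $Z_i$ are independent bridges.*

## 3. APPLICATIONS IN PREDICTION

FCA apply their theorem to prediction intervals of the form
$$\hat I_n=[F_n^{-1}(\hat p_n),\,F_n^{-1}(\hat p_n+\gamma)],$$
where $0<\gamma<1$ and $\hat p_n\in(0,1-\gamma)$ is chosen from the data. The failure of their Theorem 1 does not affect the coverage.

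Indeed, under (2.1) and $F_1$–$F_3$, Lemma 4 below shows that $F$ maps the endpoints of $\hat I_n$ to within $O^*(n^{-1/2})$ of $\hat p_n$ and $\hat p_n+\gamma$. Since $\xi_{n+1}$ is uniform, $P(X_{n+1}\in\hat I_n)\to\gamma$ whenever $\hat p_n$ converges in probability to a constant. We do not study the consistency of particular rules $\hat p_n$.

## 4. PROOFS

The proof of Theorem 2 has four steps.

i) We estimate covariances and pass to independent blocks.

ii) We construct the coupling (1.2).

iii) We apply it to each long block and add the errors.

iv) We invert the empirical distribution function.

Theorem 1 is proved afterwards. We use the following standard facts.

**(A) Transfer** (Kallenberg, 2002, Theorem 6.10). Let $(\zeta',\eta')$ be a pair of random elements of Polish spaces. If $\zeta$ has the law of $\zeta'$, and $\omega$ is uniform and independent of $\zeta$, then there is a measurable function $\eta$ of $(\zeta,\omega)$ such that $(\zeta,\eta)$ has the law of $(\zeta',\eta')$.

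**(B) Berbee's lemma** (Berbee, 1979; Rio, 2017, Chapter 5). Random vectors $\zeta_1,\zeta_2,\dots$ have mutually independent copies $\zeta_1^*,\zeta_2^*,\dots$ with
$$P(\zeta_j^*\ne\zeta_j)\le E\sup_A|P(\zeta_j\in A\mid\zeta_1,\dots,\zeta_{j-1})-P(\zeta_j\in A)|.$$

**(C) Kantorovich–Rubinstein duality** (Dudley, 2002, Section 11.8). Two integrable laws on $\mathbf R^d$ have a coupling $(\zeta,\eta)$ with $E|\zeta-\eta|=\sup|E\psi(\zeta)-E\psi(\eta)|$, the supremum being over all 1-Lipschitz $\psi$.

**(D) Rosenthal's inequality** (Rosenthal, 1970). For independent centered real $\zeta_j$ and $r\ge2$,
$$\Big\|\sum\zeta_j\Big\|_r\le c_r\Big(\sum E\zeta_j^2\Big)^{1/2}+c_r\Big(\sum E|\zeta_j|^r\Big)^{1/r}.$$

**(E) Kolmogorov's criterion** (Revuz and Yor, 1999, Theorem I.2.1). A centered Gaussian process on $[0,1]$ with $E(B(t)-B(s))^2\le c|t-s|^\theta$ has a version for which $H(B)=\sup_{s\ne t}|B(t)-B(s)|/|t-s|^{\theta/3}$ has moments of all orders.

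**(F) Union bound.** Suppose that for each $n$ we have at most $(n+1)^2$ variables, each with $L^r$ norm at most $c_rn^{1/r}x_n$ for every $r\ge2$. Then their largest modulus is $O^*(x_n)$. Indeed, it exceeds $n^\varepsilon x_n$ with probability at most $c_rn^{3-\varepsilon r}$, which is summable for large $r$.

**LEMMA 1.** *Under (2.1), the series (2.2) converges absolutely, and*
$$E(U_n(t)-U_n(s))^2\le c|t-s|^\theta,\qquad |EU_n(s)U_n(t)-\Gamma(s,t)|\le cn^{-\theta}.\tag{4.1}$$

PROOF. Let $A,A'$ be intervals, with $A$ of length $h$. For $i\ge1$, conditioning on $\mathcal F_{-\infty}^0$ gives
$$|\mathrm{Cov}(1_A(\xi_0),1_{A'}(\xi_i))|\le\min(h,\beta(i)).$$
This proves absolute convergence. With $h=|t-s|$, the first quantity in (4.1) is at most $h+2\sum_i\min(h,ci^{-q})\le ch^\theta$, as one sees by splitting the sum at $h^{-1/q}$. The second is at most
$$2\sum_i\min(1,i/n)\beta(i)\le cn^{-\theta}\sum_i i^{\theta-q},$$
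and $q-\theta=q+1/q-1>1$. ∎

Letting $n\to\infty$ and using (E), we see that a bridge $B$ exists and also satisfies the first bound in (4.1). Taking $s=0$ shows that $U_n(t)$ and $B(t)$ have uniformly bounded variances.

We now introduce the blocks. Fix $1/q<b<a<1$ and put $\delta=\min(1-a,a-b)/4$. Cut the positive integers into consecutive blocks $J_1,J_2,\dots$ of lengths
$$m_j=\lceil j^a\rceil\quad(j\text{ even}),\qquad m_j=\lceil j^b\rceil\quad(j\text{ odd}).$$
Let $k=k(n)$ be the number of blocks contained in $[1,n]$, and let $\mu_n=\max_{j\le k+1}m_j$. Since $n$ is of exact order $k^{1+a}$, we have, for $0<x<1$,
$$\mu_n\le cn^{a/(1+a)}\le cn^{1/2-\delta},\qquad \sum_{j\le k,\ j\text{ odd}}m_j\le cn^{1-2\delta},\qquad \sum_{j\le k}m_j^{1-x}\le cn^{1-2\delta x}.\tag{4.2}$$

Apply (B) to the vectors $(\xi_i)_{i\in J_j}$ with $j$ even, and separately to those with $j$ odd. Let $Y_j(t)$ be the sum $\sum_{i\in J_j}g_i(t)$ computed from the copy of block $j$. Then $Y_j$ has the law of $m_j^{1/2}U_{m_j}$, $|Y_j|\le m_j$, and the $Y_j$ of each parity are independent.

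Block $j\ge3$ differs from its copy with probability at most $\beta(m_{j-1})\le cj^{-bq}$. As $bq>1$, the total number $L$ of altered blocks has finite mean. Allowing for one incomplete block, we obtain
$$\sup_t\Big|n^{1/2}U_n(t)-\sum_{j\le k}Y_j(t)\Big|\le(L+1)\mu_n,\qquad EL<\infty.\tag{4.3}$$
The proof of Theorem 2 makes no further use of mixing.

**LEMMA 2.** *Assume (2.1) and put $\rho=\delta\theta^2/24$. For each $n$, the process $U_n$ can be coupled with a bridge $B$ so that*
$$\sup_tE(U_n(t)-B(t))^2\le cn^{-\rho}.$$

PROOF. Let $G_j'$ be independent copies of $m_j^{1/2}B$, independent of the $Y_j$. Write $\sum'$ for a sum over even $j\le k$, and put
$$T=n^{-1/2}\sum\nolimits'Y_j,\qquad T'=n^{-1/2}\sum\nolimits'G_j'.$$
The odd $Y_j(t)$ are independent and centered, with variances at most $cm_j$. So (4.2) and (4.3) give $E|U_n(t)-T(t)|\le cn^{-\delta}$. Also, $T'$ has the law of $\sigma B$, where $\sigma^2=\sum'm_j/n$ and $0\le1-\sigma\le cn^{-\delta}$.

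Let $d=\lceil n^{\delta\theta/6}\rceil$, and identify each process for the moment with its vector of values at $1/d,2/d,\dots,1$. Given a 1-Lipschitz $\psi$ on $\mathbf R^d$, put $\phi(x)=E\psi(x+\eta/d)$, with $\eta$ standard normal in $\mathbf R^d$. Then $|\phi-\psi|\le d^{-1/2}$. The second and third partial derivatives of $\phi$ are bounded by $cd^2$, as one sees by putting one derivative on $\psi$ and the others on the normal density.

In $E\phi(T)$, replace the $Y_j$ by the $G_j'$ one at a time, and expand $\phi$ to second order about the sum of the other terms. The linear terms have mean zero. By (4.1), the covariances of $Y_j$ and $G_j'$ differ entrywise by at most $cm_j^{1-\theta}$. For the remainders, use Hölder's inequality with
$$E|Y_j(t)|^3\le m_jEY_j(t)^2\le cm_j^2,\qquad E|G_j'(t)|^3\le cm_j^{3/2}.$$
There are at most $d^3$ terms of each order, so (4.2) gives
$$|E\phi(T)-E\phi(T')|\le cd^5\sum\nolimits'\Big(\frac{m_j^{1-\theta}}{n}+\frac{m_j^2}{n^{3/2}}\Big)\le cd^5n^{-\delta\theta}.$$
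Consequently
$$|E\psi(U_n)-E\psi(B)|\le c\,(dn^{-\delta}+d^{-1/2}+d^5n^{-\delta\theta})\le cd^{-1/2}.$$
By (C), the two vectors can be coupled at mean distance at most $cd^{-1/2}$. By (A), this coupling extends to the two processes.

Now fix any $t$ and put $D=U_n(t)-B(t)$. Comparing $t$ with the nearest grid point and using (4.1), we get $E|D|\le cd^{-\theta/2}$. Two applications of the Cauchy–Schwarz inequality give
$$(E|B(t)D|)^2\le E|D|\cdot\|B(t)\|_4^2\,\|D\|_2\le cd^{-\theta/2}.$$
Hence
$$ED^2=EU_n(t)^2-EB(t)^2-2E[B(t)D]\le c(n^{-\theta}+d^{-\theta/4})\le cn^{-\rho}.\qquad∎$$

The next lemma turns this pointwise coupling into a uniform and almost sure one.

**LEMMA 3.** *Under (2.1), there are independent bridges $Z_i$ such that $B_n=n^{-1/2}\sum_{i\le n}Z_i$ satisfies*
$$\Delta_n:=\sup_t|U_n(t)-B_n(t)|=O^*(n^{-\delta\rho}),\qquad H(B_n)=O^*(1).$$

PROOF. Take independent uniform variables $\omega_j$, independent of all the $X_i$ and $Y_j$. For even $j$, use (A) to construct $G_j$ from $(Y_j,\omega_j)$ so that $m_j^{-1/2}(Y_j,G_j)$ has the joint law of Lemma 2 for sample size $m_j$. For odd $j$, construct a copy $G_j$ of $m_j^{1/2}B$ from $\omega_j$ alone.

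All the $G_j$ are then independent. They have the joint law of the block sums of a sequence of independent bridges. By (A), we may therefore write $G_j=\sum_{i\in J_j}Z_i$ for such a sequence. Each $B_n$ is a bridge, so $H(B_n)=O^*(1)$ by (E) and (F).

The errors $Y_j(t)-G_j(t)$ are centered, and those of each parity are independent. Their variances are at most $cm_j^{1-\rho}$ for even $j$ and $cm_j$ for odd $j$. Their $L^r$ norms are at most $c_r\mu_n$ for $j\le k$, and so is the norm of the sum of the $Z_i(t)$ over the incomplete block. Applying (D) to each parity and using (4.2), we find
$$\Big\|\sum_{j\le k}Y_j(t)-n^{1/2}B_n(t)\Big\|_r\le c_r\big(n^{1/2-\delta\rho}+n^{1/2-\delta}+n^{1/r}\mu_n\big)\le c_rn^{1/r}n^{1/2-\delta\rho}.$$
By (F) and (4.3),
$$\max_{0\le i\le n}|U_n(i/n)-B_n(i/n)|=O^*(n^{-\delta\rho}).$$
Finally, $E_n$ is nondecreasing, so for $i/n\le t\le(i+1)/n$,
$$U_n(i/n)-n^{-1/2}\le U_n(t)\le U_n((i+1)/n)+n^{-1/2}.\tag{4.4}$$
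Thus $\Delta_n$ exceeds the last maximum by at most $n^{-1/2}+H(B_n)n^{-\theta/3}$, which is $O^*(n^{-\delta\rho})$. ∎

**LEMMA 4.** *Assume (2.1) and $F_1$–$F_3$, and write $u=E_n^{-1}(t)$. Then*
$$U_n(u-)\le n^{1/2}(t-u)\le U_n(u),\tag{4.5}$$
*and, uniformly in $0<t<1$,*
$$t-u=O^*(n^{-1/2}),\qquad f(Q(t))V_n(t)+n^{1/2}(t-u)=O^*(n^{-1/2}).\tag{4.6}$$

PROOF. Relation (4.5) restates $E_n(u-)\le t\le E_n(u)$. It gives the first part of (4.6), because $\sup|U_n|\le H(B_n)+\Delta_n=O^*(1)$.

The function $F$ is strictly increasing on $I$. Otherwise the left endpoint of a maximal flat piece would be a point $Q(s)$ with $f(Q(s))=0$, contrary to $F_2$. Hence $Q'=1/f(Q)$ and, almost surely, $F_n^{-1}(t)=Q(u)$ for all $n$ and $t$. By $F_2$ and $F_3$, both $Q''=-f'(Q)/f(Q)^3$ and $(f\circ Q)'=f'(Q)/f(Q)$ are bounded on $(0,1)$. In particular $f\circ Q$ is bounded. Taylor's formula now gives
$$|f(Q(t))V_n(t)+n^{1/2}(t-u)|\le cn^{1/2}(t-u)^2=O^*(n^{-1/2}).\qquad∎$$

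PROOF OF THEOREM 2. Since $B_n$ is continuous, (4.5) gives $|n^{1/2}(t-u)-B_n(u)|\le\Delta_n$. By (4.6) and Lemma 3, uniformly in $t$,
$$|f(Q(t))V_n(t)+B_n(t)|\le\Delta_n+H(B_n)|t-u|^{\theta/3}+O^*(n^{-1/2})=O^*(n^{-\delta\rho}),$$
because $\delta\rho<\theta/6$. Any $\lambda\in(0,\delta\rho)$ will do. ∎

This completes the proof of the main result.

PROOF OF THEOREM 1. i) We have $1/(q+1)<(q+1)/(4q)=1/2-\theta/4$. We may therefore take $a$ so close to $1/q$ that $\mu_n\le cn^{1/2-\theta/4}$. For $|t-s|\le3n^{-1/2}$, (4.1) and (D), applied to each parity, give
$$\Big\|\sum_{j\le k}(Y_j(t)-Y_j(s))\Big\|_r\le c_rn^{1/r}n^{1/2-\theta/4}.$$
Apply (F) to all such pairs of points of the form $i/n$, and then use (4.3) and (4.4). This yields
$$\sup_{|t-s|\le n^{-1/2}}|U_n(t)-U_n(s)|=O^*(n^{-\theta/4}).$$
By (4.6), $u$ is reached from $t$ in $O^*(1)$ steps of length at most $n^{-1/2}$. So $U_n(u)$ and $U_n(u-)$ both equal $U_n(t)+O^*(n^{-\theta/4})$, uniformly in $t$. The claim follows from (4.5) and (4.6).

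ii) We build a sequence that stays for a long time at values near its median, in the spirit of the Markov chain examples of Doukhan, Massart and Rio (1994).

Let $W_j$, $j\in\mathbf Z$, be uniform on $(0,1)$, and let $\epsilon_j$ be symmetric signs, all independent. Call $j$ *alive at time* $i\ge j$ if $W_j\le(i-j+1)^{-q-1}$. Almost surely, the set of indices alive at time $i$ is finite and contains $i$. Let $\tau(i)$ be its member with the smallest $W_j$. The distribution function of $W_{\tau(i)}$ is
$$\Psi(w)=1-\prod_{l\ge1}\big(1-\min(w,l^{-q-1})\big),\qquad 0\le w\le1.$$
It is continuous, and the factors with $l\le w^{-1/(q+1)}$ show that $\Psi(w)\ge cw^{q/(q+1)}$. The sequence
$$X_i=\tfrac12\,\epsilon_{\tau(i)}\Psi(W_{\tau(i)})$$
is strictly stationary and uniform on $(-\frac12,\frac12)$.

The probability that some $j\le0$ is alive at some time $i\ge n$ is at most $\sum_{l>n}l^{-q-1}\le n^{-q}$. Off this event, $(X_i)_{i\ge n}$ agrees with a fixed function of $(W_j,\epsilon_j)_{j\ge1}$, which is independent of $\mathcal F_{-\infty}^0$. Hence $\beta(n)\le2n^{-q}$.

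Put $h=n^{-1/2}/10$, and call $i\in\{1,\dots,n\}$ *inner* if $|X_i|\le h$. Let $N$ be the number of inner indices, and let $K$ be the number of distinct values of $\tau$ on them. Both depend only on the $W_j$. We have $EN=n^{1/2}/5$, and $\mathrm{Var}\,N\le cnh^\theta=o(n)$ by (4.1). Counting the values $j\le0$ and $j\ge1$ separately gives
$$EK\le c+nP(\Psi(W_1)\le2h)\le c+cnh^{1+1/q}\le cn^{\theta/2}.$$
So for large $n$, with probability at least $1/2$,
$$n^{1/2}/6\le N\le n^{1/2}/4,\qquad K\le cn^{\theta/2}.\tag{4.7}$$

Condition on values of the $W_j$ satisfying (4.7). Let $S$ and $S'$ be the sums of the signs of the inner observations and of the other observations. They are linear combinations of disjoint sets of the $\epsilon_j$, with variances at least $N^2/K$ and $n-N$. Such a combination has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, its modulus exceeds half its standard deviation with probability at least $3/16$. Thus, with unconditional probability at least $\frac12(3/16)^2$,
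$$|S|\ge cn^{1/2-\theta/4}\quad\text{and}\quad|S'|>N.\tag{4.8}$$

Now reverse the signs of all inner observations. This preserves the law of the sample. On the event (4.8), more than half of the observations lie on one side of $[-h,h]$, so the sample median does not move. Since
$$R_n(\tfrac12)=n^{1/2}F_n^{-1}(\tfrac12)-\frac{S+S'}{2n^{1/2}},$$
the reversal changes $R_n(\frac12)$ by $|S|n^{-1/2}\ge cn^{-\theta/4}$. One of the two values then has modulus at least $\frac c2n^{-\theta/4}$. The two values have the same law, so for large $n$
$$P\big(|R_n(\tfrac12)|\ge\tfrac c2n^{-\theta/4}\big)\ge\tfrac14(3/16)^2.\qquad∎$$
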